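\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Dl}{\Delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cf}{{\cal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{When Can an Efficient Recursive Estimator Have Exponentially Small Error Probabilities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a recursive procedure which remembers only its current estimate can be both asymptotically efficient and exponentially consistent. For smooth location models the answer is given by an integral test. If the integral converges, the maximum likelihood recursion has both properties. If it diverges, as it does for the Cauchy, logistic and standard contaminated normal laws, no regular procedure has both. For polynomial tails we find the exact logarithmic asymptotics of the error probabilities of the maximum likelihood recursion.
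\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d. observations with density $f(\theta,x)$, score $l(\theta,x)$ and Fisher information $i(\theta)$. Under suitable conditions the MLE (maximum likelihood estimator) has two distinct virtues. It is asymptotically efficient, and it is {\it exponentially consistent}: the probability that it misses $\theta$ by a fixed amount decreases exponentially with the sample size (Bahadur (1960)). This holds even in the Cauchy model (Bai and Fu (1987); see also Akaoka, Okamura and Otobe (2021)).

When the data arrive one at a time, one would like to replace the MLE by a procedure
\begin{equation}\label{rec}
\hat\theta_t=\hat\theta_{t-1}+\frac1t\,\psi_t(\hat\theta_{t-1},X_t),\qquad t\ge1,
\end{equation}
with non-random functions $\psi_t$ and a non-random initial point $\hat\theta_0$. The basic example is the {\it ML procedure}
\begin{equation}\label{ml}
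\hat\theta_t=\hat\theta_{t-1}+\frac1t\,i^{-1}(\hat\theta_{t-1})\,l(\hat\theta_{t-1},X_t).
\end{equation}
It is known that efficiency survives this replacement (Sakrison (1965), Khas'minskii and Nevelson (1972), Fabian (1978), Sharia (2007b)). Sharia (2007a) proves that $t^\delta(\hat\theta_t-\theta)\to0$ almost surely for all $\delta<1/2$, with the Cauchy model as a leading example. The main assumption there in the i.i.d. case, condition (B1), says that at a small distance $|u|$ from $\theta$ the mean restoring force is at least $|u|/2$.

Large deviations of Robbins--Monro processes go back to Woodroofe (1972) and Koml\'os and R\'ev\'esz (1972). It is known from their work that the decay may be slower than exponential if the regression function is bounded. Dupuis and Kushner (1985) and Hult et al. (2025) obtain large deviation principles for the process started from a given point at a late time. Concentration inequalities under global contraction assumptions are given by Frikha and Menozzi (2012), where the constant $1/2$ also appears, and by Chen, Maguluri and Zubeldia (2023), who also show that multiplicative noise can produce heavier tails. For recent work see Agrawal, Maguluri and Zubeldia (2026) and Armacki et al. (2026). These results concern a given algorithm. They do not say whether some choice of $\psi_t$ in \eqref{rec} retains both virtues of the MLE, and we have not seen this question raised.

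In the present paper we answer it for smooth location models. We first show, in a general model, that efficiency at every parameter value determines the mean motion of \eqref{rec} even far from the true value. This gives a sharpening of Bahadur's bound for recursive procedures (Corollary \ref{bah}). We then obtain a necessary and sufficient integral test for the two properties to be compatible (Theorem \ref{test}). Apart from a boundary case, which the test settles, the condition is that (B1) should hold {\it at infinity}. Finally, for densities with polynomial tails we find how slowly the error probabilities of \eqref{ml} decrease, at all scales between $n^{-1/2}$ and $1$ (Theorem \ref{poly}). In the Cauchy model, for $0\le\delta<1/2$ and $\ve>0$,
\begin{equation}\label{cau}
-\log P^\theta\{n^\delta|\hat\theta_n-\theta|>\ve\}\sim
e^{-1-\gamma-|\hat\theta_0-\theta|/2}\;e^{\sqrt{2(1-\delta)\log n}}\,\log\log n ,
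\end{equation}
where $\gamma$ is Euler's constant.

\section{Notation and preliminaries}

The parameter ranges over $\R^m$, and $f(\theta,x)$ is a strictly positive density w.r.t. a $\sigma$-finite measure. We write $P^\theta$ and $E_\theta$ for probability and expectation, $X$ for a generic observation, and $\cf_t=\sigma(X_1,\dots,X_t)$. We assume that $E_\theta l(\theta,X)=0$ and that $i(\theta)$ is finite and invertible. Put
$$
\vp(\theta,x)=i^{-1}(\theta)l(\theta,x),\qquad K(v,\theta)=E_v\log\frac{f(v,X)}{f(\theta,X)} .
$$

Procedure \eqref{rec} is called {\it regular} if for each compact $D\subset\R^m$ there are a number $t_D$ and a function $L_D$, with $E_vL_D^2(X)<\infty$ for all $v$, such that
$$
|\psi_t(y,x)|\le L_D(x),\qquad |\psi_t(y,x)-\psi_t(z,x)|\le L_D(x)|y-z|
$$
for all $x$, all $y,z\in D$ and all $t\ge t_D$. No uniformity in $D$ is required. The procedure is {\it consistent} if $\hat\theta_n\to\theta$ in $P^\theta$-probability for every $\theta$. It is {\it efficient} (in the usual first order sense, as in Sharia (2007b)) if for every $\theta$
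\begin{equation}\label{eff}
n(\hat\theta_n-\theta)-\sum_{t=1}^n\vp(\theta,X_t)=o_{P^\theta}(\sqrt n).
\end{equation}
A regular procedure has the {\it mean field} $B$ if for all $v$, all compact $D$ and all $y\in D$,
$$
\frac1n\sum_{t=t_D}^nE_v\psi_t(y,X)\to B(y,v).
$$

In the {\it location model}, $m=1$ and $X_t=\theta+\xi_t$, where the $\xi_t$ have density $f=e^{-\rho}$. Then $\vp(\theta,x)=\vp(x-\theta)$, where $\vp=\rho'/i$ and $i=E\rho'(\xi)^2$. The mean restoring force is
$$
r(u)=-E\vp(\xi-u).
$$
We use the following conditions.
\begin{description}
\item[(L1)] $\rho$ is differentiable, $\rho'$ is Lipschitz, and $i<\infty$.
\item[(L2)] $ur(u)>0$ for $u\ne0$.
\item[(L3)] $\rho'(x)/x$ has limits as $x\to+\infty$ and as $x\to-\infty$.
\end{description}
Under (L1) we have $f'\in L^1$ and $r(0)=0$. The derivative $r'(u)=\int\vp'(x)f(x+u)\,dx$ is bounded and Lipschitz, and integration by parts gives $r'(0)=1$. Also, for some $C_0>0$,
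\begin{equation}\label{KL}
K(\theta+v,\theta)=E\{\rho(\xi+v)-\rho(\xi)\}\le C_0v^2 .
\end{equation}
Condition (L2) holds if $f$ is log-concave, since $r$ is then non-decreasing. It also holds if $f$ is symmetric and unimodal, since then $r(u)=\int_0^\infty\vp(x)\{f(x-u)-f(x+u)\}\,dx$. Under (L1) and (L3), dominated convergence gives
$$
c_\pm:=\lim_{u\to\pm\infty}\frac{r(u)}u=\lim_{x\to\mp\infty}\frac{\rho'(x)}{i\,x}.
$$

Assuming (L1) and (L2), we introduce the classical linearizing coordinate of the equation $\dot u=-r(u)$,
$$
G(u)=u\exp\int_0^u\Big(\frac1{r(w)}-\frac1w\Big)dw .
$$
It is an increasing $C^1$ function with $G'(0)=1$, and
\begin{equation}\label{G}
G'r=G,\qquad G''=G\,(1-r')/r^2\quad(u\ne0).
\end{equation}
In particular $G''$ is bounded near $0$. For the ML procedure put
$$
\Dl_t=\hat\theta_t-\theta,\qquad \zeta_t=\vp(\xi_t-\Dl_{t-1})+r(\Dl_{t-1}),\qquad Y_t=tG(\Dl_t).
$$
The $\zeta_t$ are martingale differences, and $\Dl_t-\Dl_{t-1}=(\zeta_t-r(\Dl_{t-1}))/t$. By Taylor's formula and \eqref{G},
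\begin{equation}\label{Y}
Y_t-Y_{t-1}=G'(\Dl_{t-1})\zeta_t+R_t,\qquad
|R_t|\le\frac{(\zeta_t-r(\Dl_{t-1}))^2}{2t}\,\sup|G''|,
\end{equation}
where the supremum is taken between $\Dl_{t-1}$ and $\Dl_t$.

\medskip
{\bf Convention} {\it The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the model, the procedure, $\theta$, $\hat\theta_0$ and on auxiliary numbers declared fixed, but not on $t$ or $n$.}

\section{Main results}

Efficiency is a statement about the procedure within $O(n^{-1/2})$ of the true value. However, a procedure sitting at $y$ does not know whether $y$ is the true value, and so efficiency has global consequences.

\begin{Lemma}\label{field}
Every regular efficient procedure has the mean field $B(y,v)=E_v\vp(y,X)$.
\end{Lemma}

\pf Fix $y$ and work under $P^y$, with $\Dl_t=\hat\theta_t-y$. Let $D$ be the closed unit ball around $y$, and put $L=L_D$, $\bar L=1+E_yL(X)$ and
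$$
d_t=\psi_t(y,\cdot)-\vp(y,\cdot),\qquad \bar d_t=E_yd_t(X)=E_y\psi_t(y,X),\qquad t\ge t_D.
$$
For $0<h<1/(8\bar L)$ consider the block $T_n=\{n+1,\dots,n+\lfloor hn\rfloor\}$. The constants in this proof do not depend on $h$. With probability tending to one,
\begin{equation}\label{good}
|\Dl_n|\le1/2,\qquad \sum_{t\in T_n}(1+L(X_t))\le2\bar Lhn\le n/4 .
\end{equation}
On this event, by induction, $\hat\theta_t\in D$ throughout the block. Let $\Dl_n^*$ be the maximum of $|\Dl_t|$ over $T_n\cup\{n\}$. Then for $t\in T_n$,
\begin{equation}\label{blk}
\Big|\Dl_t-\Dl_n-\sum_{s=n+1}^t\frac{\bar d_s}s\Big|\le W_n+\frac{\Dl_n^*}4,
\end{equation}
where
$$
W_n=\max_{t\in T_n}\Big|\sum_{s=n+1}^t\frac{\psi_s(y,X_s)-\bar d_s}s\Big| .
$$
Let $t^*\in T_n$ be a non-random index maximizing $|\sum_{s=n+1}^t\bar d_s/s|$. Using \eqref{blk} at $t$ and at $t^*$, we get
$$
\Dl_n^*\le4|\Dl_n|+2|\Dl_{t^*}|+4W_n .
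$$
Here $E_yW_n^2\le C/n$ by Doob's inequality, and $\sqrt t\Dl_t$ converges in law by \eqref{eff}. So for a suitable $C$ we have $\liminf P^y\{\Dl_n^*\le C/\sqrt n\}\ge3/4$.

Let $Z_t=t\Dl_t-\sum_{s\le t}\vp(y,X_s)$. On the event \eqref{good}, for $t\in T_n$,
$$
|Z_t-Z_{t-1}-d_t(X_t)|\le(1+L(X_t))|\Dl_{t-1}| .
$$
Summing over the block and using $Z_t=o_{P^y}(\sqrt t)$, we obtain
\begin{equation}\label{small}
\liminf_{n\to\infty}P^y\Big\{\Big|n^{-1/2}\sum_{t\in T_n}d_t(X_t)\Big|\le Ch\Big\}\ge\frac34 .
\end{equation}
Consider one coordinate of the normalized sum in \eqref{small}. The $d_t$ are dominated by a single square integrable function, so the variance is bounded and Lindeberg's condition holds. By \eqref{small} the mean is bounded too. If the mean and the variance tend to $a$ and $\sigma^2$ along a subsequence, then the law $N(a,\sigma^2)$ gives mass at least $3/4$ to $[-Ch,Ch]$, which forces $\sigma\le Ch$. Thus
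$$
\limsup_{n\to\infty}\frac1{hn}\sum_{t\in T_n}E_y|d_t(X)-\bar d_t|^2\le Ch,\qquad
\frac1{hn}\sum_{t\in T_n}\bar d_t\to0 .
$$
Now split $\{t_D,\dots,n\}$, apart from an initial segment, into consecutive blocks of this kind. The last, incomplete, block contributes $O(hn)$ to either sum. Letting $n\to\infty$ and then $h\to0$ shows that the Ces\`aro means of $E_y|d_t(X)-\bar d_t|^2$ and of $\bar d_t$ tend to zero. Therefore
$$
\frac1n\sum_{t=t_D}^n\psi_t(y,X)\to\vp(y,X)
$$
in $L^2(P^y)$. Since the densities are positive, the convergence also holds in $P^v$-probability for every $v$. The left-hand side is dominated by $L(X)$, so we may take expectations under $P^v$. $\diamondsuit$

\medskip
The next lemma combines Bahadur's change of measure with the ODE method of Ljung (1977). By a {\it path} we mean numbers $0<s_0<\dots<s_k=1$ ($k\ge0$), points $v_0,\dots,v_k\in\R^m$, and a continuous function $y$ on $[s_0,1]$ such that
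$$
y(s_0)=v_0,\qquad s\dot y(s)=B(y(s),v_j)\quad\mbox{for } s_{j-1}<s<s_j,\ \ 1\le j\le k .
$$
With $s_{-1}=0$, its {\it cost} is ${\cal S}=\sum_{j=0}^k(s_j-s_{j-1})K(v_j,\theta)$.

\begin{Lemma}\label{path}
Suppose that a procedure is regular and consistent and has the mean field $B$. Then for every path and every $\eta>0$,
$$
\limsup_{n\to\infty}-\frac1n\log P^\theta\{|\hat\theta_n-y(1)|<\eta\}\le{\cal S}.
$$
\end{Lemma}

\pf Assume that ${\cal S}<\infty$ and put $n_j=\lfloor ns_j\rfloor$. Let $Q_n$ be the law under which $X_1,\dots,X_n$ are independent and $X_t$ has density $f(v_j,\cdot)$ for $n_{j-1}<t\le n_j$. Write $y_t=y(t/n)$, where $y(s)=v_0$ for $s<s_0$. We show by induction on $j$ that $\hat\theta_{n_j}-y_{n_j}\to0$ in $Q_n$-probability. For $j=0$ this is consistency at $v_0$.

Let $j\ge1$, let $D$ be the closed unit neighbourhood of the range of $y$, and put
$$
e_n=\max_{n_{j-1}<t\le n_j}\Big|\sum_{q=n_{j-1}+1}^t\frac{\psi_q(y_{q-1},X_q)}q-(y_t-y_{n_{j-1}})\Big| .
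$$
By Doob's inequality, replacing the summands by their expectations changes $e_n$ by $O_{Q_n}(n^{-1/2})$. The functions $E_{v_j}\psi_q(\cdot,X)$ are uniformly bounded and uniformly Lipschitz on $D$, and their Ces\`aro means converge to $B(\cdot,v_j)$. Freezing $y_{q-1}$ and $q/n$ on the cells of a fine partition of $[s_{j-1},s_j]$, we see that the sums of expectations differ from $\int_{s_{j-1}}^{t/n}B(y(s),v_j)\,ds/s$ by $o(1)$, uniformly in $t$. Hence $e_n\to0$ in $Q_n$-probability. By the discrete Gronwall inequality, up to and including the first exit of $\hat\theta_t$ from $D$,
$$
|\hat\theta_t-y_t|\le\big(|\hat\theta_{n_{j-1}}-y_{n_{j-1}}|+e_n\big)
\exp\sum_{q=n_{j-1}+1}^{n_j}\frac{L_D(X_q)}q .
$$
The right-hand side tends to zero in $Q_n$-probability. So with probability tending to one there is no exit, and the induction is complete.

By the law of large numbers, $n^{-1}\log(dQ_n/dP^\theta)\to{\cal S}$ in $Q_n$-probability. Consequently, for each $\eta'>0$,
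$P^\theta\{|\hat\theta_n-y(1)|<\eta\}\ge(1-o(1))e^{-n({\cal S}+\eta')}$. $\diamondsuit$

\begin{cor}\label{bah}
Suppose that $z$ solves $\dot z=E_\theta\vp(z,X)$ on $[0,\tau]$, with $z(0)=v$ and $|z(\tau)-\theta|>\ve$. Then every regular efficient procedure satisfies
$$
\limsup_{n\to\infty}-\frac1n\log P^\theta\{|\hat\theta_n-\theta|>\ve\}\le e^{-\tau}K(v,\theta).
$$
\end{cor}

\pf Apply the two lemmas with $s_0=e^{-\tau}$, $v_0=v$, $v_1=\theta$ and $y(s)=z(\tau+\log s)$. $\diamondsuit$

\medskip
For $\tau=0$ this is the bound for all consistent estimators (Bahadur, Gupta and Zabell (1980)). The factor $e^{-\tau}$ appears because only the first $ne^{-\tau}$ observations need to be misleading.

\begin{thm}\label{test}
Consider the location model under {\rm(L1)--(L3)}, and let
$$
J=\int_{|u|\ge1}\frac{|G(u)|}{|u|^3}\,du .
$$
\begin{description}
\item[(a)] If $J=\infty$, then for every regular efficient procedure, every $\theta$ and every $\ve>0$,
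\begin{equation}\label{zero}
\lim_{n\to\infty}\frac1n\log P^\theta\{|\hat\theta_n-\theta|>\ve\}=0 .
\end{equation}
\item[(b)] If $J<\infty$, then the ML procedure is regular and efficient, and for any $\theta$ and $\hat\theta_0$ there are $c,C>0$ such that
\begin{equation}\label{subg}
P^\theta\{|\hat\theta_n-\theta|>\ve\}\le Ce^{-cn\ve^2}\qquad\mbox{for all } n\ge1,\ 0<\ve\le1 .
\end{equation}
\end{description}
Thus a regular, efficient and exponentially consistent procedure exists if and only if $J<\infty$.
\end{thm}

\pf (a) We suppose that the integral diverges at $+\infty$; the other case is symmetric. Measure all positions from $\theta$. By Lemma \ref{field}, $B(y,v)=-r(y-v)$. Let $V(u)$ be the infimum of the costs of the paths ending at $u$. By Lemma \ref{path}, it suffices to show that $V=0$ on $(0,\infty)$.

The path with $k=0$ and \eqref{KL} give $V(u)\le C_0u^2$. Let $0\le v<u<u'$ and $s_*=G(u-v)/G(u'-v)$. By \eqref{G}, $sG(y(s)-v)$ is constant along solutions of $s\dot y=-r(y-v)$. So the solution with $y(s_*)=u'$ has $y(1)=u$. Take any path ending at $u'$, multiply its times by $s_*$, and append this solution. This shows that
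\begin{equation}\label{dp}
V(u)\le\frac{G(u-v)}{G(u'-v)}\,V(u')+C_0v^2 .
\end{equation}
Taking $v=0$, we see that $V/G$ is non-decreasing on $(0,\infty)$.

Suppose that $V(u_0)>0$ for some $u_0>0$. Then $G(u)\le CV(u)\le Cu^2$ for $u\ge u_0$. Since $(\log G)'=1/r$, this implies $c_+>0$. Increase $u_0$ so that $\frac34c_+\le r(u)/u\le\frac54c_+$ for $u\ge u_0/2$, and put
$$
u_k=4^ku_0,\qquad a_k=V(u_k)/G(u_k)>0,\qquad w_k=G(u_k)/u_k^2 .
$$
There is a $c_1\in(0,1]$ such that for all $k$ and $0\le v\le u_k/2$,
$$
\frac d{dv}\log\frac{G(u_{k+1}-v)}{G(u_k-v)}=\frac1{r(u_k-v)}-\frac1{r(u_{k+1}-v)}\ge\frac{c_1}{u_k}.
$$
Hence \eqref{dp} with $v=xu_k$ gives
$$
a_k\le e^{-c_1x}a_{k+1}+C_0x^2/w_k,\qquad 0\le x\le1/2 .
$$
Since $a_kw_k\le C_0$, we may take $x=c_1a_kw_k/(2C_0)$. With $z=c_1x\le1/2$, the last term equals $a_kz/2$, and so
$$
\frac{a_k}{a_{k+1}}\le\frac{e^{-z}}{1-z/2}\le1-\frac z4,
\qquad\mbox{whence}\qquad
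\frac1{a_k}-\frac1{a_{k+1}}\ge\frac{c_1^2}{8C_0}\,w_k .
$$
It follows that $\sum w_k<\infty$. But $\int_{u_k}^{u_{k+1}}G(u)u^{-3}du\le8w_{k+1}$, which contradicts the divergence of the integral.

\medskip
(b) Since $G$ is monotone, $J<\infty$ implies
\begin{equation}\label{dy}
\sum_{u\in{\cal U}}|G(u)|/u^2<\infty,\qquad {\cal U}=\{\pm2^k:k\ge0\},
\end{equation}
and $|G(u)|\le C(1+u^2)$. Hence $c_\pm>0$. So $Ee^{c\xi^2}<\infty$ for some $c$, and $c|u|\le|r(u)|\le C|u|$ for all $u$. By \eqref{G}, for $u\ne0$,
\begin{equation}\label{Gb}
\begin{gathered}
G'(u)\le C|G(u)|/|u|,\qquad |G(2u)|\le C|G(u)|,\\
|G''(u)|\le C\min\{1,|G(u)|/u^2\}.
\end{gathered}
\end{equation}
Also $|\zeta_t|\le C(1+|\xi_t|)$, because $\vp$ is Lipschitz.

We first bound $R_t$ in \eqref{Y}. Let $t\ge4\sup|r'|$ and $u=\Dl_{t-1}$, so that $|r(u)|\le t|u|/4$. If $|\zeta_t|\le t|u|/4$, then $|\Dl_t-u|\le|u|/2$, and \eqref{Gb} gives $|R_t|\le C(|G(u)|+\zeta_t^2)/t$. Otherwise $|r(u)|\le|\zeta_t|$, and $|R_t|\le C\zeta_t^2/t$ since $G''$ is bounded. In both cases
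$$
|R_t|\le C_1\big\{|Y_{t-1}|/t^2+(1+\xi_t^2)/t\big\}.
$$
Fix an integer $t_0\ge4\max(C_1,\sup|r'|)$. For $n\ge t_0$ and $\lambda>0$ put
$$
\nu=\inf\{t\ge t_0:|Y_t|>\lambda\},\qquad
{\cal M}_n=\sum_{t=t_0+1}^{n\wedge\nu}G'(\Dl_{t-1})\zeta_t,\qquad
\Sigma_n=\sum_{t=1}^n\frac{1+\xi_t^2}t .
$$
We have $|\Dl_{t_0}|\le C(1+\sum_{t\le t_0}|\xi_t|)$, and so $|Y_{t_0}|\le C\Sigma_n$. Summing \eqref{Y}, we find that on $\{\nu\le n\}$
\begin{equation}\label{three}
\lambda<|{\cal M}_n|+C\Sigma_n+\lambda/4 .
\end{equation}
By Jensen's inequality, $Ee^{c\Sigma_n}\le\prod_{t\le n}(Ee^{c(1+\xi^2)})^{1/t}\le Cn^C$.

For $t_0<t\le\nu$ we have $|G(\Dl_{t-1})|\le\lambda/(t-1)$. If $|\Dl_{t-1}|\ge1$, take $u\in{\cal U}$ with $1\le\Dl_{t-1}/u<2$ and use \eqref{Gb}. This gives
$$
G'(\Dl_{t-1})^2\le q_t:=C+C\sum_{u\in{\cal U}}\frac{G(u)^2}{u^2}\,{\bf 1}\Big\{t-1\le\frac\lambda{|G(u)|}\Big\}.
$$
By \eqref{dy}, $\sum_{t=2}^nq_t\le C(n+\lambda)$. Now \eqref{three} and Lemma A1 in Appendix A yield
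$$
P^\theta\{|Y_n|>\lambda\}\le P^\theta\{\nu\le n\}\le2e^{-c\lambda^2/(n+\lambda)}+Cn^Ce^{-c\lambda}.
$$
For $\ve\le1$, the inequality $|\Dl_n|>\ve$ implies $|Y_n|>cn\ve$. Taking $\lambda=cn\ve$ proves \eqref{subg} for $n\ge t_0$ and $\ve\ge n^{-1/2}$. The remaining cases are covered by increasing $C$.

Regularity holds with $L_D=C(1+|\vp|)$, where $C$ depends on $D$. Finally,
$$
n\Dl_n-\sum_{t=1}^n\vp(\xi_t)=\sum_{t=1}^n\{\Dl_{t-1}-r(\Dl_{t-1})\}+\sum_{t=1}^n\{\zeta_t-\vp(\xi_t)\}.
$$
The modulus of the first sum on the right and the predictable variation of the second, which is a martingale, are at most $C\sum_{t<n}\Dl_t^2$. This is $O(\log^2n)$ almost surely, by \eqref{subg} and the Borel--Cantelli lemma. So \eqref{eff} holds. $\diamondsuit$

\begin{rem}{\rm
Since $(\log|G|)'=1/r$, we have $J<\infty$ if $\min(c_+,c_-)>1/2$, and $J=\infty$ if $\min(c_+,c_-)<1/2$. For the ML procedure, condition (B1) of Sharia (2007a) reads $r(u)/u\ge1/2$ for small $u$, and it holds automatically because $r'(0)=1$. The same threshold at large $u$ is a severe restriction on the model. Case (a) applies whenever $\rho'(x)=o(|x|)$, for instance to the logistic, hyperbolic secant and Student densities.
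}\end{rem}

\begin{rem}{\rm
If (L2) fails, then $r(u)=0$ for some $u\neq0$, and Corollary \ref{bah} with $z\equiv\theta+u$ and $\tau\to\infty$ gives \eqref{zero} for $\ve<|u|$. Efficiency cannot be omitted in (a). Indeed, with $g(\theta)=E_\theta\arctan X$, the estimator $g^{-1}(n^{-1}\sum_{t\le n}\arctan X_t)$ is a regular procedure, and it is exponentially consistent by Lemma A1. Some regularity is also needed, since a merely measurable $\psi_t$ can store the whole sample in the remote digits of the estimate. Procedures which carry further statistics, such as a random normalizing matrix, are outside the scope of the theorem.
}\end{rem}

We now determine the true rate of the ML procedure when the tails are polynomial. Then $\vp$ is bounded. For symmetric $f$ put
$$
M=\max\vp,\qquad H_t=\sum_{s=1}^t\frac1s,\qquad U_t=|\Dl_0|+MH_t,
$$
so that always $|\Dl_t|\le U_t$. The earliest time at which $|Y_t|$ can reach the level $\lambda$ is
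$$
N(\lambda)=\min\{t\ge1:\ tG(U_t)\ge\lambda\}.
$$

\begin{thm}\label{poly}
Suppose that $f$ is symmetric and unimodal, that {\rm(L1)} holds, and that $x\rho'(x)\to\alpha\in(1,\infty)$ as $x\to\infty$. Let $\ve_n$ be a bounded sequence with $\sqrt n\,\ve_n\to\infty$. Then for the ML procedure
$$
-\log P^\theta\{|\hat\theta_n-\theta|>\ve_n\}\sim
\min\Big\{\frac i2\,n\ve_n^2,\ \ \frac\alpha2\,N(n\ve_n)\log\log n\Big\}.
$$
Moreover, $\log N(\lambda)\sim M^{-1}\sqrt{2(\alpha/i)\log\lambda}$ as $\lambda\to\infty$.
\end{thm}

\noindent The proof is given in Appendix B.

\section{SPECIAL MODELS AND EXAMPLES}

\noindent
{\large\bf 1.} {\bf Gaussian tails.} Let $\xi$ have the contaminated normal law $(1-p)N(0,1)+pN(0,\sigma^2)$, where $0<p<1$ and $\sigma>1$. Conditions (L1)--(L3) hold and $\rho'(x)=x/\sigma^2+O(1)$. Hence $r(u)=u/(\sigma^2i)+O(1)$ and $|G(u)|\asymp|u|^{\sigma^2i}$ for large $|u|$. By Theorem \ref{test}, efficiency and exponential consistency are compatible if and only if
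$$
\sigma^2i<2 .
$$
Convexity of the Fisher information and the Cram\'er--Rao inequality give $(1-p+p\sigma^2)^{-1}\le i<1$. So for $\sigma^2\le2$ the two properties are always compatible. For $\sigma^2>2$ they are incompatible whenever $p\le(\sigma^2-2)/(2\sigma^2-2)$. For the customary value $\sigma=3$ this covers all $0<p\le7/16$, although the sample mean is exponentially consistent.

Both outcomes occur on the boundary $c_\pm=1/2$. Let $f$ be symmetric and unimodal, with $\rho'(x)=x(1+a/\log|x|)$ for large $|x|$ and with its central part chosen so that (L1) holds and $i=2$. Then $r(u)=\frac u2(1+a/\log|u|)+O(1)$ and $|G(u)|\asymp u^2(\log|u|)^{-2a}$ for large $|u|$. Therefore $J<\infty$ if and only if $a>1/2$.

\bigskip
\noindent
{\large\bf 2.} {\bf Multivariate location.} Let $X_t=\theta+\xi_t\in\R^m$, where the score is Lipschitz, so that \eqref{KL} holds with $|v|^2$. Define the vector $r(u)$ as before. Suppose that (B1) fails at infinity, in the sense that for some positive definite matrix $Q$ and some $0<\beta<1/2$,
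$$
u^TQ\,r(u)\le\beta\,u^TQu\qquad\mbox{for all large } |u| .
$$
This is so, for example, if the score is $o(|x|)$. Along a solution of $\dot u=-r(u)$, the derivative of $\log u^TQu$ is then at least $-2\beta$ outside a ball. So a solution started at $v$ needs a time $\tau\ge\beta^{-1}\log|v|-C$ to enter a given ball. The bound in Corollary \ref{bah} is $O(|v|^{2-1/\beta})$, which tends to zero as $|v|\to\infty$. Thus \eqref{zero} holds for every regular efficient procedure.

\bigskip
\noindent
{\large\bf 3.} {\bf The Cauchy model.} For $f(x)=1/(\pi(1+x^2))$ we have $i=1/2$, and the ML procedure is
$$
\hat\theta_t=\hat\theta_{t-1}+\frac1t\,\frac{4(X_t-\hat\theta_{t-1})}{1+(X_t-\hat\theta_{t-1})^2}.
$$
(The coefficient is misprinted in the display in Sharia (2007a), but the calculations there refer to this procedure.) As computed in that paper, $r(u)=4u/(4+u^2)$. Hence
$$
G(u)=ue^{u^2/8},\qquad K(\theta+u,\theta)=i\int_0^ur(w)\,dw=\log(1+u^2/4),
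$$
and $M=\alpha=2$.

\begin{cor}
In the Cauchy model, if $\ve_n$ is bounded and $\sqrt n\,\ve_n\to\infty$, then the ML procedure satisfies
$$
-\log P^\theta\{|\Dl_n|>\ve_n\}\sim
\min\Big\{\frac{n\ve_n^2}4,\ \ e^{-1-\gamma-|\Dl_0|/2}\,e^{\sqrt{2\log(n\ve_n)}}\log\log n\Big\}.
$$
In particular, \eqref{cau} holds.
\end{cor}

\pf Let $N=N(\lambda)$ and $U=U_N=|\Dl_0|+2\log N+2\gamma+o(1)$. By (B.2) in Appendix B, $NG(U)\sim\lambda$. Hence $U^2/8+U/2=\log\lambda+O(\log U)$, and $U=\sqrt{8\log\lambda}-2+o(1)$. So
$$
\log N(\lambda)=\sqrt{2\log\lambda}-1-\gamma-|\Dl_0|/2+o(1),
$$
and the assertion follows from Theorem \ref{poly}. $\diamondsuit$

\medskip
Thus the normal approximation gives the right logarithmic asymptotics until $n\ve_n^2$ is of order $e^{\sqrt{\log n}}\log\log n$, and no further. For a fixed $\ve$, the leading term does not depend on $\ve$, but it does depend on the initial point.

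In this model it does not help to give up efficiency and use another estimating function, as long as its variance is bounded.

\begin{prop}
In the Cauchy model, let \eqref{rec} be regular and consistent, with $\psi_t=\psi$ for all $t$. Suppose that $E_y\psi(y,X)=0$ and $E_y\psi^2(y,X)\le b^2$ for some $b>0$ and all $y$. Then \eqref{zero} holds for all $\theta$ and $\ve>0$.
\end{prop}

\pf The mean field is $B(y,v)=E_v\psi(y,X)$. Direct integration gives
$$
E_y\Big(\frac{f(X-\theta)}{f(X-y)}-1\Big)^2=\frac{(y-\theta)^2}2,
$$
so $|B(y,\theta)|\le b|y-\theta|$ by the Cauchy--Schwarz inequality. The solution of $\dot z=B(z,\theta)$ with $z(0)=\theta+u$, $u>2\ve$, therefore exists for all times, and $|z(\tau)-\theta|\ge2\ve$ at $\tau=b^{-1}\log(u/2\ve)$. The path used in the proof of Corollary \ref{bah} has cost $(2\ve/u)^{1/b}\log(1+u^2/4)$, which tends to zero as $u\to\infty$. It remains to apply Lemma \ref{path}. $\diamondsuit$

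\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

\noindent
{\bf Lemma A1} {\it Let $d_t$ be martingale differences such that $E(e^{pd_t}\mid\cf_{t-1})\le e^{p^2q_t/2}$ for all real $p$, with non-random $q_t$. Then for $x>0$,
$$
P\Big\{\max_{t\le n}\Big|\sum_{s\le t}d_s\Big|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2\sum_{t\le n}q_t}\Big).
$$
The hypothesis holds with $q_t=Cb_t^2$, $C$ an absolute constant, if $|d_t|\le b_t$ or if $E(e^{d_t^2/b_t^2}\mid\cf_{t-1})\le2$.}

\smallskip
\noindent See Azuma (1967) and Vershynin (2018), Proposition 2.5.2.

\bigskip
\noindent
{\bf Lemma A2} {\it Let $S_t$ be the partial sums of i.i.d. variables with mean zero and variance $\sigma^2>0$, bounded in modulus by $M$. Then for $x>0$,
$$
P\Big\{\max_{t\le n}|S_t|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2(n\sigma^2+Mx)}\Big).
$$
If $x_n/\sqrt n\to\infty$ and $x_n/n\to0$, then $\log P\{S_n>x_n\}\sim-x_n^2/(2n\sigma^2)$.}

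\smallskip
\noindent See Freedman (1975) and Dembo and Zeitouni (1998), Theorem 3.7.1.

\bigskip
\begin{center}{\large\bf APPENDIX B}\end{center}

\noindent
{\bf Proof of Theorem \ref{poly}.} We write $P$ for $P^\theta$. The function $\vp$ is odd, non-negative on $[0,\infty)$, and $|\vp(x)|\le C/(1+|x|)$. As $u\to\infty$, we have $f(u)=u^{-\alpha+o(1)}$ and $P\{\xi>u\}=u^{1-\alpha+o(1)}$.

Consider $ur(u)=E\{u\vp(u-\xi)\}$. On $\{|u-\xi|\ge u/2\}$ the integrand is bounded, and it tends pointwise to $A=\alpha/i$. The complement contributes at most $u^{1-\alpha+o(1)}\log u\to0$. Hence
\begin{equation}
(\log G)'(u)=1/r(u)\sim u/A,\qquad u\to\infty. \tag{B.1}
\end{equation}
In particular $G(U_t)/G(U_{t-1})\to1$. So, with $N=N(\lambda)$ and $U=U_N$,
\begin{equation}
NG(U)\sim\lambda,\qquad U\sim M\log N\sim\sqrt{2A\log\lambda},\qquad\lambda\to\infty. \tag{B.2}
\end{equation}
This proves the last assertion of the theorem. From now on let
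$$
\lambda=n\ve_n,\qquad\lambda'=nG(\ve_n),\qquad\ell=\log U,\qquad k=\lceil N\log^3N\rceil,
$$
$$
a_n=in\ve_n^2/2,\qquad b_n=\alpha N\ell .
$$
Then $\ell\sim\log\log N\sim\frac12\log\log n$ and $k=n^{o(1)}$. Also $\lambda'\asymp\lambda$, and $\lambda'\sim\lambda$ if $\ve_n\to0$. Since $G$ is odd, we have to prove that
$$
-\log P\{|Y_n|>\lambda'\}\sim\min(a_n,b_n).
$$

\step{Step 1. At late times $Y_t$ follows a random walk.} Fix $\eta>0$. Let $j\le n$, let $y\ge\sqrt n$ be $\cf_j$-measurable, and put
$$
S_t=\sum_{s=j+1}^t\vp(\xi_s),\qquad\nu=\inf\{t\ge j:|Y_t|>y\}.
$$
We claim that for all large $j$, uniformly in $n$ and $y$,
\begin{equation}
P\Big\{\max_{j\le t\le n\wedge\nu}|Y_t-Y_j-S_t|>\eta y\ \Big|\ \cf_j\Big\}\le2e^{-cj/\log^2j}. \tag{B.3}
\end{equation}
By \eqref{Y}, $Y_t-Y_{t-1}=\vp(\xi_t)+\mu_t+R_t$, where $\mu_t=G'(u)\zeta_t-\vp(\xi_t)$ and $u=\Dl_{t-1}$. The $\mu_t$ are martingale differences, and
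$$
|\mu_t|\le C(1+|u|)|G(u)| .
$$
For $|u|\le1$ this holds because $|G'(u)-1|+|\zeta_t-\vp(\xi_t)|\le C|u|$. For $|u|>1$ it follows from (B.1) and the boundedness of $\vp$.

By \eqref{G} and (B.1), $|G''(w)|\le C(1+w^2|G(w)|)$. The segment between $\Dl_{t-1}$ and $\Dl_t$ has length at most $M/t$ and lies in $\{|w|\le C\log t\}$, so $1+|G|$ changes on it by a bounded factor. Thus for $j<t\le\nu$,
$$
|\mu_t|\le Cy\,\frac{\log t}t,\qquad|R_t|\le C\Big(\frac1t+\frac y{t^2}\Big)\log^2t .
$$
The sum of these $|R_t|$ up to time $n$ is at most $C\log^3n+Cyj^{-1}\log^2j\le\eta y/2$. Lemma A1, applied to the stopped sum of the $\mu_t$, now gives (B.3). For $j=k$ the right-hand side of (B.3) is at most $2e^{-cN\log N}$, and $b_n=o(N\log N)$.

\step{Step 2. The cost of an early excursion.} We show that for every fixed $\beta>0$,
\begin{equation}
\log P\{|Y_k|>\beta\lambda\}\le-(1-o(1))\,b_n . \tag{B.4}
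\end{equation}
We treat the event ${\cal E}=\{Y_k>\beta\lambda\}$; the other sign is handled in the same way. On ${\cal E}$, by (B.2), $G(\Dl_k)\ge cG(U)/\log^3N$. By (B.1) this implies $\Dl_k\ge U-C\ell/U$.

Fix $\eta\in(0,1)$, and put $j=\lceil\eta N\rceil$ and $\vp_t=\vp(\xi_t-\Dl_{t-1})$. Since $\Dl_j\le U_j$ and $H_k-H_j=O(\ell)$, for large $n$ we have on ${\cal E}$
\begin{equation}
\sum_{t=j+1}^k\frac{\vp_t}t\ge M(H_N-H_j)-\frac{C\ell}U,\qquad\min_{j\le t\le k}\Dl_t\ge\frac U2 . \tag{B.5}
\end{equation}
For $j<t\le k$ let $p_t=\alpha\ell N/(Mt)$, so that $p_t\le C\ell$. We have $\vp(x)\le0$ for $x\le0$, and $p_t\vp(x)\le1$ for $x>\ell^2$ if $n$ is large. Using $e^z\le1+ze^z$ for $z\ge0$, we get for all $u\ge U/2$
\begin{align*}
Ee^{p_t\vp(\xi-u)}&\le1+Mp_t\big[\,eP\{\xi>U/2\}+e^{Mp_t}\ell^2f(U/2)\big]\\
&=1+Mp_t\big[\,e^{-(\alpha-1)\ell+o(\ell)}+e^{\alpha\ell(N/t-1)+o(\ell)}\big]=:e^{\Lambda_t},
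\end{align*}
where the terms $o(\ell)$ do not depend on $t$ or $u$. For $t\le(1+\eta)N$ this gives $\Lambda_t\le\alpha\ell(N/t-1)^++o(\ell)$. For larger $t$ it gives $\Lambda_t\le Cp_te^{-c\ell}$, and these terms add up to $O(N\ell^2e^{-c\ell})=o(N)$. Hence
$$
\sum_{t=j+1}^k\Lambda_t\le\alpha\ell\{N(H_N-H_j)-(N-j)\}+o(N\ell).
$$
By successive conditioning,
$$
E\prod_{t=j+1}^k{\bf 1}\{\Dl_{t-1}\ge U/2\}\,e^{p_t\vp_t}\le\exp\sum_{t=j+1}^k\Lambda_t .
$$
By (B.5), on ${\cal E}$ the product is at least $\exp\{\alpha\ell N(H_N-H_j)-o(N\ell)\}$. Therefore $\log P({\cal E})\le-\alpha\ell(N-j)+o(N\ell)$. As $\eta$ is arbitrary, (B.4) follows.

\step{Step 3. The upper bound.} Fix $\eta\in(0,1/4)$ and use Step 1 with $j=k$ and $y=\lambda'$. If $|Y_n|>\lambda'$, then $\nu\le n$. So either $|Y_k|>\eta\lambda'$, or the event in (B.3) occurs, or $\max_{t\le n}|S_t|>(1-2\eta)\lambda'$.

The variance of $\vp(\xi)$ is $1/i$. By Lemma A2, the last event has probability at most $\exp\{-(1-2\eta)^2(1-o(1))a_n\}$ along subsequences on which $\ve_n\to0$. Along subsequences on which $\ve_n$ stays away from zero its probability is at most $2e^{-cn}$, while $b_n=o(n)$. Using (B.3) and (B.4) for the other two events and letting $\eta\to0$, we get
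$$
-\log P\{|Y_n|>\lambda'\}\ge(1-o(1))\min(a_n,b_n).
$$

\step{Step 4. A lower bound from an early excursion.} By symmetry assume that $\Dl_0\ge0$. Fix $\eta>0$ and put $j=\lceil(1+\eta)N\rceil$. Choose $x_*>0$ with $\vp(x_*)=M$, and define $\kappa$ by $\kappa\|\vp'\|_\infty=\frac M2\log(1+\eta)$. Let ${\cal E}'$ be the event that
$$
|\xi_t-\Dl_{t-1}-x_*|\le\kappa t/j\qquad\mbox{for all } t\le j .
$$
Since $|\Dl_{t-1}|\le U_j$ and $j!\ge(j/e)^j$,
$$
P({\cal E}')\ge\prod_{t=1}^j\frac{2\kappa t}j\,f(U_j+x_*+\kappa)\ge\exp\{-(1+\eta+o(1))\,b_n\}.
$$
On ${\cal E}'$, for large $n$,
$$
\Dl_j\ge U_j-\kappa\|\vp'\|_\infty\ge U+\tfrac M3\log(1+\eta).
$$
So by (B.1), $Y_j\ge NG(U)e^{cU}\ge4\lambda'$.

Apply (B.3) with $y=2Y_j$ and $1/8$ in place of $\eta$. Since $y/\sqrt n\to\infty$, we also have $\max_{t\le n}|S_t|\le y/8$ with conditional probability tending to one. Hence, with conditional probability tending to one uniformly on ${\cal E}'$, we have $|Y_t-Y_j|\le Y_j/2$ for $j\le t\le n\wedge\nu$. This forces $\nu>n$ and $Y_n\ge2\lambda'$. Letting $\eta\to0$, we obtain
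$$
-\log P\{|Y_n|>\lambda'\}\le(1+o(1))\,b_n .
$$

\step{Step 5. A lower bound from the random walk.} It remains to consider those $n$ for which $a_n\le b_n$. Along them $\ve_n\to0$. Fix $\eta\in(0,1/4)$, take $j=k$ in Step 1, and consider the independent events
$$
\{|Y_k|\le\eta\lambda'\}\qquad\mbox{and}\qquad
\Big\{S_n>(1+2\eta)\lambda',\ \max_{t\le n}|S_t|\le2\lambda'\Big\}.
$$
By (B.4), the probability of the first tends to one. By the two parts of Lemma A2, that of the second is $\exp\{-(1+2\eta)^2(1+o(1))a_n\}$. The event in (B.3), with $y=4\lambda'$ and $\eta/4$ in place of $\eta$, has negligible probability in comparison, because $a_n\le b_n=o(N\log N)$. If the first two events occur and this one does not, then $\nu>n$ and $Y_n>\lambda'$. Letting $\eta\to0$ gives $-\log P\{|Y_n|>\lambda'\}\le(1+o(1))a_n$, which completes the proof. $\diamondsuit$

\bigskip
\begin{center}{\Large\bf REFERENCES}\end{center}

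\begin{description}
\item Agrawal, S., Maguluri, S.T. and Zubeldia, M. (2026). Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.
\item Akaoka, Y., Okamura, K. and Otobe, Y. (2021). Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution. arXiv:2104.06112.
\item Armacki, A., Bajovi\'c, D., Jakoveti\'c, D., Kar, S. and Sayed, A.H. (2026). Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657.
\item Azuma, K. (1967). Weighted sums of certain dependent random variables. {\it T\^ohoku Math. J.} {\bf 19}, 357--367.
\item Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. {\it Sankhy\=a} {\bf 22}, 229--252.
\item Bahadur, R.R., Gupta, J.C. and Zabell, S.L. (1980). Large deviations, tests, and estimates. In {\it Asymptotic Theory of Statistical Tests and Estimation}, Academic Press, New York, 33--64.
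\item Bai, Z.D. and Fu, J.C. (1987). On the maximum-likelihood estimator for the location parameter of a Cauchy distribution. {\it Canad. J. Statist.} {\bf 15}, 137--146.
\item Chen, Z., Maguluri, S.T. and Zubeldia, M. (2023). Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740.
\item Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.
\item Dupuis, P. and Kushner, H.J. (1985). Stochastic approximations via large deviations: asymptotic properties. {\it SIAM J. Control Optim.} {\bf 23}, 675--696.
\item Fabian, V. (1978). On asymptotically efficient recursive estimation. {\it Ann. Statist.} {\bf 6}, 854--866.
\item Freedman, D.A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} {\bf 3}, 100--118.
\item Frikha, N. and Menozzi, S. (2012). Concentration bounds for stochastic approximations. {\it Electron. Commun. Probab.} {\bf 17}, no. 47.
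\item Hult, H., Lindhe, A., Nyquist, P. and Wu, G.-J. (2025). A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529.
\item Khas'minskii, R.Z. and Nevelson, M.B. (1972). {\it Stochastic Approximation and Recursive Estimation.} Nauka, Moscow.
\item Koml\'os, J. and R\'ev\'esz, P. (1972). On the rate of convergence of the Robbins--Monro method. {\it Z. Wahrsch. Verw. Gebiete} {\bf 25}, 39--47.
\item Ljung, L. (1977). Analysis of recursive stochastic algorithms. {\it IEEE Trans. Automat. Control} {\bf 22}, 551--575.
\item Sakrison, D.J. (1965). Efficient recursive estimation; application to estimating the parameters of a covariance function. {\it Internat. J. Engrg. Sci.} {\bf 3}, 461--483.
\item Sharia, T. (2007a). Rate of convergence in recursive parameter estimation procedures. arXiv:0705.1767.
\item Sharia, T. (2007b). Recursive parameter estimation: asymptotic expansion. arXiv:0705.1783.
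\item Vershynin, R. (2018). {\it High-Dimensional Probability.} Cambridge University Press.
\item Woodroofe, M. (1972). Normal approximation and large deviations for the Robbins--Monro process. {\it Z. Wahrsch. Verw. Gebiete} {\bf 21}, 329--338.
\end{description}

\end{document}
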